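\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\begin{center}
{\large\bf Disclosure Thresholds of Orthogonal Series Density Estimators\\ for Complex Surveys}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many exact coefficients of a Horvitz--Thompson cosine series estimator can be published before a respondent can be singled out. Below the threshold, no intruder can locate a sampled value better than by guessing. The order of the threshold is found for densities that behave like a power at the ends of their support. For every Sobolev density supported inside the unit interval, the minimax number of coefficients is proved to reveal the largest sampled values. For normal populations we find the threshold with its exact constant. Asymptotically, the truncated estimator of least risk singles out a respondent if the scaled data fill less than about $91.7\%$ of the unit interval, and is safe if they fill more.
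\end{abstract}

\section{Introduction}

Ye, Liang and Ahmad (2017) introduced an orthogonal series density estimator (OSDE) for samples from finite populations. One of their motives was confidentiality. A kernel estimator is written in terms of all sampled values, whereas an OSDE is a short list of coefficients, which an agency can publish exactly while withholding the data. They use the cosine basis and, following Wahba (1981), scale the data to the interior of $[0,1]$. We ask whether the published coefficients do hide the respondents.

Exact statistics are known to be dangerous when they are numerous or chosen by an intruder. Dinur and Nissim (2003) reconstructed a database from subset sums. Cohen and Nissim (2020) formalized singling out, and showed that one count is secure while $\omega(\log n)$ specially designed counts are not. On the other side, Duan (2009), Bhaskar et al.\ (2011) and Bassily et al.\ (2013) showed that the randomness of the other records can protect a record in an exact sum. Series estimators with added noise were studied by Wasserman and Zhou (2010), and reconstruction from noisy moments by Zhang et al.\ (2026).

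Cosine coefficients are moments of $\cos\pi x$, and the Lanczos method computes extreme atoms of a measure from its moments. Its convergence was studied by Kaniel (1966), Saad (1980) and Kuijlaars (2000). Garza-Vargas and Kulkarni (2020) proved that this algorithm needs order $\log n$ steps to find an outlier of an equidistributed spectrum. Ben Arous, Bogachev and Molchanov (2005) and Angeletti, Bertin and Abry (2012) studied the order at which a single sample moment becomes dominated by the extremes. These results concern one algorithm or one moment. We know of no earlier threshold that holds against all uses of the first $J$ coefficients.

In this paper, we give such thresholds, with matching bounds on the two sides. They depend strongly on the scaling of the data. For a uniform population on $[0,1]$, the threshold is $n/\log n$. For the same population scaled to any smaller interval inside $(0,1)$, it is $\sqrt n$. For smooth densities scaled to the interior, we show that the minimax truncation point is always beyond the threshold. For normal populations, the threshold is $\gamma\log n$ with an explicit $\gamma$, and we compare it with the truncation point that minimizes the mean integrated squared error (MISE). The proofs are collected in the appendix.

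\section{Notations}

The $N$ values of a finite population are independent draws from a superpopulation with law $F$ and density $f$ on $[0,1]$. A sample of fixed size $n$ is selected by a design that is independent of these values. The design is otherwise arbitrary, except that the sampling weights $d_i=\pi_i^{-1}$ satisfy $\max d_i/\min d_i\le\Lambda$ for a constant $\Lambda$. Probabilities refer to the combined design-model space, and limits are taken as $n\to\infty$. The sampled values are $x_1,\ldots,x_n$.

With $\varphi_j(x)=\sqrt2\cos(\pi jx)$, the OSDE is
\[
\hat f(x)=1+\sum_{j=1}^Jw_j\hat\theta_j\varphi_j(x),\qquad
\hat\theta_j=N^{-1}\sum_{i=1}^nd_i\varphi_j(x_i).
\]
We call $(\hat\theta_1,\ldots,\hat\theta_J)$ the \emph{release}, where $J=J_n$ is nonrandom. If the $w_j$ are known and nonzero, publishing $\hat f$ is the same as publishing the release. So is publishing the corrected density $\max\{0,\hat f-\mathrm{const.}\}$, since a cosine polynomial is determined by its values on an interval.

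An intruder knows $f$, $N$, the sampled units and their weights. An \emph{attack} is a measurable rule, possibly randomized, that turns the release into a Borel set $A\subset[0,1]$. Let $M(A)$ be the number of sampled values in $A$. If $A$ is chosen without seeing the release and $nF(A)=\lambda$, then $M(A)$ is asymptotically Poisson with mean $\lambda$. This is the baseline for two definitions.
\begin{itemize}
\item The release is \emph{safe} if, for every $\lambda>0$ and every sequence of attacks with $nF(A)=\lambda$, the count $M(A)$ converges in law to $\mathrm{Poisson}(\lambda)$.
\item The release \emph{singles out} a sampled value if, for some sequence of attacks, $nF(A)\to0$ in probability and, with probability tending to one, $A$ contains that value and no other sampled value.
\end{itemize}
The second definition adapts that of Cohen and Nissim (2020), who mainly consider superpolynomially small $F(A)$. A safe release singles out no value, as is seen by enlarging $A$ to mass $1/n$. Any function of a safe release is also safe.

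\section{Main Results}

Our first theorem concerns densities with power behavior at the ends of the support. We write $g\asymp h$ when $g/h$ lies between two positive constants.

\begin{theorem}\label{thm1}
Suppose that $f$ vanishes outside $[a,b]$ and $f(x)\asymp\{(x-a)(b-x)\}^\beta$ on $(a,b)$, where $\beta\ge0$. Let
\[
J^*=\begin{cases}
n^{1/(2\beta+2)} & \text{if } 0<a<b<1,\\
n^{1/(\beta+1)} & \text{if } [a,b]=[0,1] \text{ and } \beta>0,\\
n/\log n & \text{if } [a,b]=[0,1] \text{ and } \beta=0.
\end{cases}
\]
The release is safe if $J/J^*\to0$, and is not safe if $J/J^*\to\infty$. In the first two cases, if $J/J^*\to\infty$, it singles out the $r$th largest sampled value for every fixed $r$.
\end{theorem}

No smoothness of $f$ is assumed. For $\beta>0$, scaling the data to the interior replaces the threshold by its square root. The reason is that a polynomial in $\cos\pi x$ may be very large where there are no data. This lets it resolve distances of order $J^{-2}$, rather than $J^{-1}$, at the edge of the support.

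The attack in the first two cases is explicit. Put $t_i=-\cos\pi x_i$, and take $J\le n$ by discarding coefficients if necessary. The release and $\sum d_i$ determine the two quadratic forms
\begin{equation}\label{forms}
\sum_{i=1}^nd_it_i\,p(t_i)^2\quad\text{and}\quad\sum_{i=1}^nd_i\,p(t_i)^2
\end{equation}
on polynomials $p$ of degree at most $(J-1)/2$. Let $\hat t_1\ge\hat t_2\ge\cdots$ be the eigenvalues of the first form relative to the second. These are the Ritz values of the Lanczos method. The intruder names the interval
\begin{equation}\label{attack}
A_r=\{x:\ \hat t_r\le-\cos\pi x\le\hat t_r+J^{-2}\},
\end{equation}
which requires neither $f$ nor the individual weights.

The next theorem applies this attack to the Sobolev class
\[
\mathcal F(k,Q)=\Big\{f=1+\sum_{j\ge1}\theta_j\varphi_j:\ \sum_{j\ge1}(\pi j)^{2k}\theta_j^2\le Q\Big\},
\]
where $k\ge1$ is an integer.

\begin{theorem}\label{thm2}
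Let $f\in\mathcal F(k,Q)$ be any density that vanishes in a neighborhood of $1$. If $\liminf Jn^{-1/(2k+1)}>0$, then for every fixed $r$ the attack (\ref{attack}) singles out the $r$th largest sampled value.
\end{theorem}

The minimax series estimator for this class keeps order $n^{1/(2k+1)}$ coefficients (Efromovich, 1999). Theorem \ref{thm2} covers it whatever the leading constant. It also covers the truncation of order $N^{1/(2k+1)}$ in Ye et al.\ (2017). The exponent cannot be lowered. For $0<a<b<1$ and any $\beta>k-1/2$, the density proportional to $\{(x-a)(b-x)\}_+^\beta$ lies in some $\mathcal F(k,Q)$, and Theorem \ref{thm1} applies to it.

We now turn to a normal population. The range of $n$ standard normal values is asymptotically $[-\sqrt{2\log n},\sqrt{2\log n}]$. To make the data fill a fixed fraction $\rho\in(0,1)$ of the unit interval, let $F$ be the law of
\begin{equation}\label{normal}
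x=\frac12+\frac{\rho Z}{2\sqrt{2\log n}},\qquad Z\sim N(0,1).
\end{equation}
Values outside $[0,1]$ are reflected back into it. This leaves every $\varphi_j(x)$ unchanged, and with probability tending to one it affects no sampled value.

\begin{theorem}\label{thm3}
For the population (\ref{normal}), let
\[
\alpha=\frac{\pi\rho}{2},\qquad\gamma=\frac{-\log\cos\alpha}{\alpha^2},
\]
and fix $\eps>0$.
\begin{enumerate}
\item[(i)] If $J\le(\gamma-\eps)\log n$, the release is safe.
\item[(ii)] If $J\ge(\gamma+\eps)\log n$, the release singles out the sampled value farthest from $1/2$.
\item[(iii)] If $J\ge(2\gamma+\eps)\log n$, it does so by an attack that uses neither $f$ nor $\rho$.
\end{enumerate}
\end{theorem}

The safety statements all follow from one argument. We show that a few records can be redrawn while the other records move slightly, so that every published coefficient stays exactly the same and the likelihood changes by a factor $1+o(1)$. A multiplicative bound is needed because the intruder may aim at any of the $n$ respondents.

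\section{Truncated Estimators}

The truncated estimator has $w_j=1$ for $j\le J$. For a normal population, its best truncation point and the disclosure threshold are both of order $\log n$, so the constants decide whether it can be published.

\begin{corollary}\label{cor1}
For the population (\ref{normal}), suppose that $\sum d_i=N$ for every sample, and let $J$ minimize the MISE of the truncated estimator. Then $J\sim(\sqrt2/\alpha)\log n$. For $m=1,2$, let $\rho_m$ be the unique root in $(0,1)$ of
\[
\cos^m(\pi\rho/2)=e^{-\pi\rho/\sqrt2},
\]
so that $\rho_1\approx0.917$ and $\rho_2\approx0.694$. The estimator is safe if $\rho>\rho_1$ and singles out a respondent if $\rho<\rho_1$. If $\rho<\rho_2$, the intruder need not know $f$.
\end{corollary}

For their data driven estimators, Ye et al.\ (2017) quote the suggestion of Efromovich (1999) to search no further than $\lfloor4+0.5\log n\rfloor$. This bound was not chosen for confidentiality, but its constant is extremal for that purpose.

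\begin{corollary}\label{cor2}
Let $J=\lfloor4+\kappa\log n\rfloor$ with $\kappa>0$. The release is safe for the population (\ref{normal}) at every $\rho\in(0,1)$ if and only if $\kappa\le1/2$.
\end{corollary}

\section{Conclusion}

We have found when an exactly published OSDE hides the respondents. The answer depends on the amount of empty space left around the data, and for smooth densities the usual scaling to the interior puts the minimax estimator beyond the threshold. All results are asymptotic, and we have not studied finite samples. The attacks use exact coefficients and are not claimed to survive rounding or added noise. It remains open whether the factor $2$ in Theorem \ref{thm3}(iii) is needed when $f$ is unknown, and how the safety results change under informative designs.

\section*{Appendix}

We condition on the sampled units and rescale the weights so that $1\le d_i\le\Lambda$. The $x_i$ are then independent with law $F$, and all bounds are uniform in the weights. The letters $C$ and $c_0$ denote positive constants that may change between lines, $L=\log n$, and ``whp'' means with probability tending to one. The Fej\'er kernel is $\cK_m(y)=\sum_{|j|<m}(1-|j|/m)e^{\mathrm ijy}$.

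\subsection*{A criterion for safety}

Let $Y_i$ be a one-to-one transform of $x_i$, with law $G$ and density $g$. Suppose that the release is equivalent to $S=\sum d_i\Phi(Y_i)$ for a smooth map $\Phi:\mathbb R\to\mathbb R^J$. All objects below may depend on $n$.

\begin{lemma}\label{safe}
Consider finitely many disjoint intervals $I_c=[y_c-h,y_c+h]$, smooth functions $\ell=(\ell_c)$, and numbers $\mu_c>0$ and $\eps_c\in(0,1]$. Let $\mathcal D$ be a family of disjoint intervals such that each $I_c$ lies in some $D\in\mathcal D$ and each $D$ contains some $I_c$. Write $\|s\|=\sum_c\eps_c|s_c|$. The release is safe under the following conditions.
\begin{enumerate}
\item[(A1)] $\Phi'(y)=\sum_c\ell_c(y)\Phi'(y_c)$ for all $y$, and $h\|\ell'(y)\|\le\eps_c/2$ for $y\in I_c$.
\item[(A2)] $2hng\ge\mu_c$ on $I_c$, and $\sum_c\exp(-\eta\eps_c^2\mu_c)\to0$ for every $\eta>0$.
\item[(A3)] $\max_Dh^{-1}\int_D\|\ell(y)\|\,dy\to0$ and $n\{1-\sum_DG(D)\}\to0$.
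\end{enumerate}
\end{lemma}

The proof splits off a smooth component and compensates along it. This device is standard in Malliavin calculus; see Bally and Caramellino (2016) for sums in a fixed dimension.

\begin{proof}
\emph{Step 1: helpers.} By (A2), we may generate the $Y_i$ independently as follows. With probability $\mu_c/n$, unit $i$ is declared a helper of $I_c$ and $Y_i=y_c+hU_i$, where $U_i$ is uniform on $(-1,1)$. With the remaining probability, $Y_i$ is drawn from the remaining part of $g$.

Fix $r\ge1$. For a set $K$ of at most $r$ units, let $H_c$ be the set of helpers of $I_c$ outside $K$, and put $\kappa_i=1-U_i^2$. For $m=1,\ldots,6$, let $\cE_m^K$ be the event that
\[
\Big|\sum_{i\in H_c}U_i\Big|<m\eps_c\mu_c\quad\text{and}\quad\sum_{i\in H_c}\kappa_i>\frac{\mu_c}{2m}\qquad\text{for all }c.
\]
Write $\cE_m=\cE_m^\emptyset$. For $K=\emptyset$, the two sums have means $0$ and $2\mu_c/3$ and variances at most $\mu_c$. Bernstein's inequality and (A2) give $\Pr(\cE_1)\to1$. Since $\min_c\eps_c^2\mu_c\to\infty$, for large $n$ we have
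\begin{equation}\label{nest}
\cE_m\subset\cE_{m+1}^K,\qquad\cE_m^K\subset\cE_{m+1}\qquad(m\le5).
\end{equation}

Let $\cN$ be the event that all $Y_i$ lie in $\bigcup D$ and that the number in each $D$ is within a factor $1\pm\eta_n$ of $nG(D)$. We have $nG(D)\ge\mu_c$ when $I_c\subset D$. Hence Chernoff's bound, (A2) and (A3) give $\Pr(\cN)\to1$ if $\eta_n\to0$ slowly enough.

\emph{Step 2: a flow.} Fix the sets $H_c$ and all values except those of the units in $\bigcup H_c$. The vector $U$ of these helpers is uniform on an open cube, of which $\cE_m^K$ is an open subset. Put $\Psi s=h\sum_cs_c\Phi'(y_c)$, so that $\Psi\ell(y)=h\Phi'(y)$. We claim that, for $\|s\|=o(1)$ and $m\le5$, there is a smooth injection $T:\cE_m^K\to\cE_{m+1}^K$ with
\begin{equation}\label{flow}
S(TU)=S(U)+\Psi s,\qquad|\log\det T'|\le C\|s\|.
\end{equation}

On $\cE_{m+1}^K$, let $Z_c=\sum_{i\in H_c}d_i\kappa_i>\mu_c/12$, and let $p_i=d_i\kappa_i/Z_c$ for $i\in H_c$. Let $B$ be the square matrix with columns
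\[
B_c=\sum_{i\in H_c}p_i\{\ell(Y_i)-\ell(y_c)\}.
\]
By (A1), $\|B_c\|\le\eps_c/2$, so $B$ has operator norm at most $1/2$. Thus $\sigma=(I+B)^{-1}s$ satisfies $\|\sigma\|\le2\|s\|$. Consider the vector field
\[
\dot U_i=\sigma_c\kappa_i/Z_c,\qquad i\in H_c.
\]
Along its trajectories,
\[
\dot S=\sum_c\sigma_c\sum_{i\in H_c}p_ih\Phi'(Y_i)=\Psi(I+B)\sigma=\Psi s.
\]
Moreover, $\sum_{i\in H_c}|\dot U_i|\le|\sigma_c|\le2\|s\|/\eps_c=o(\eps_c\mu_c)$, and the factor $\kappa_i$ keeps $U_i$ away from $\pm1$. A trajectory starting in $\cE_m^K$ therefore stays in a compact subset of $\cE_{m+1}^K$ up to time one. Let $T$ be the time-one map.

It remains to bound the divergence. Write $\partial_i=\partial/\partial U_i$. For $i\in H_c$, only column $c$ of $B$ depends on $U_i$, and
\[
\partial_iB_c=-\frac{2d_iU_i}{Z_c}\{\ell(Y_i)-\ell(y_c)-B_c\}+p_ih\ell'(Y_i).
\]
So $\|\partial_iB_c\|\le3\Lambda\eps_c/Z_c$. From $\partial_i\sigma=-\sigma_c(I+B)^{-1}\partial_iB_c$ we obtain $|\partial_i\sigma_c|\le6\Lambda|\sigma_c|/Z_c$. The divergence is
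\[
\sum_c\frac{2\sigma_c}{Z_c}\sum_{i\in H_c}(p_i-1)U_i+\sum_c\sum_{i\in H_c}\frac{\kappa_i}{Z_c}\,\partial_i\sigma_c.
\]
Its absolute value is at most $\sum_c|\sigma_c|(12\eps_c\mu_c+2+6\Lambda)/Z_c\le C\|s\|$. Liouville's formula gives (\ref{flow}).

\emph{Step 3: redrawing.} Given everything so far, draw $Y_1',\ldots,Y_n'$ independently, where $Y_i'$ has law $G$ conditioned on the cell $D$ that contains $Y_i$. The complement of $\bigcup D$ counts as one more cell. Let $S'$ be $S$ with $Y_K=(Y_i)_{i\in K}$ replaced by $Y_K'$. On $\cN$,
\[
S-S'=\Psi s,\qquad s=h^{-1}\sum_{i\in K}d_i\int_{Y_i'}^{Y_i}\ell(y)\,dy,
\]
and $\|s\|=o(1)$ uniformly by (A3).

Condition as in Step 2 and also on $Y_K'$. The event $\cN$ does not depend on $U$, and $S'(TU)=S(U)$. We change variables by $T$, remove the conditioning, and then exchange $Y_K$ with $Y_K'$. The exchange preserves the joint law and the events $\cN$ and $\cE_{m+1}^K$. Uniformly in $K$ and in measurable sets $E$, this gives
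\begin{equation}\label{swap}
\Pr\{\cN,\ \cE_m^K,\ (S,Y_K,Y_K')\in E\}\le e^{o(1)}\Pr\{\cN,\ \cE_{m+1}^K,\ (S,Y_K',Y_K)\in E\}.
\end{equation}

\emph{Step 4: factorial moments.} Condition on any randomization of the attack, and write it as $A=A(S)$ on the $Y$ scale, with $nG(A)=\lambda$. Let $M$ and $M'$ count the $Y_i$ and the $Y_i'$ in $A$, and let $(M)_r=M(M-1)\cdots(M-r+1)$. Sum (\ref{swap}) over ordered $r$-tuples of distinct units, for $m=2$ and for $m=5$. By (\ref{nest}),
\[
e^{-o(1)}\E[(M')_r;\cN\cap\cE_1]\le\E[(M)_r;\cN\cap\cE_4]\le e^{o(1)}\E[(M')_r;\cN].
\]
Given the $Y_i$ and the helper labels, $M'$ is a sum of independent indicators. On $\cN$, their probabilities are at most $\lambda/\min\mu_c\to0$, and their sum tends to $\lambda$ uniformly. Both outer terms therefore tend to $\lambda^r$. Since $\Pr(\cN\cap\cE_4)\to1$, the method of moments shows that $M$ is asymptotically $\mathrm{Poisson}(\lambda)$.
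\end{proof}

\subsection*{A criterion for singling out}

\begin{lemma}\label{ritz}
Let $G$ be the law of $-\cos\pi x$, let $\bar G(z)=G((z,1])$, and let $J\to\infty$ with $J\le n$. Suppose that there is an integer $B\ge1$ such that, for every $H>1$,
\begin{equation}\label{tail}
\sup_{z:\ H^{-1}\le n\bar G(z)\le H}\ \sup_{s\ge1}\ s^{-B}\,nG([z-sJ^{-2},z+sJ^{-2}])\to0.
\end{equation}
Then, for every fixed $r$, the attack (\ref{attack}) singles out the $r$th largest value.
\end{lemma}

The deflated test polynomials below follow Kaniel (1966) and Saad (1980).

\begin{proof}
Relabel so that $t_1>\cdots>t_n$. For fixed $j$, $n\bar G(t_j)$ converges to a Gamma law. Given $t_j$, the smaller values, taken in random order, are independent with law $G$ conditioned on $[-1,t_j)$. Splitting $J^2(t_j-t)$ into dyadic ranges and using (\ref{tail}), we obtain
\[
\Sigma_j:=\sum_{i>j}\{1+J^2(t_j-t_i)\}^{-B-1}\to0\quad\text{in probability}.
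\]
In particular, $J^2(t_j-t_{j+1})\to\infty$ in probability. We work on the event that these scaled gaps exceed one for $j\le r$.

Let $l=\lfloor(J-1)/(2r+2B)\rfloor$, and let $T_l$ be the Chebyshev polynomial. The polynomial $W(s)=\{1-T_l(1-s)\}/(l^2s)$ has degree $l-1$. It satisfies $W(0)=1$ and $0\le W(s)\le\min\{1,2/(l^2s)\}$ on $(0,2]$. For $j\le r$, put
\[
p_j(t)=W(t_j-t)^{r+B}\prod_{i<j}\frac{t_i-t}{t_i-t_j}.
\]
This polynomial has degree at most $(J-1)/2$, vanishes at $t_1,\ldots,t_{j-1}$ and equals one at $t_j$. For $i>j$, we have $|p_j(t_i)|\le C\{1+J^2(t_j-t_i)\}^{-B-1}$.

Hence the matrix $(p_j(t_i))_{i,j\le r}$ tends to the identity in probability. Whp, every $p=\sum a_jp_j$ with $\sum a_j^2=1$ satisfies $\sum d_ip(t_i)^2\ge1/2$ and
\[
\sum_id_i(t_r-t_i)p(t_i)^2\le\Lambda\sum_{j\le r}\sum_{i>r}(t_j-t_i)p_j(t_i)^2\le CJ^{-2}\sum_{j\le r}\Sigma_j.
\]
The Courant--Fischer theorem for the forms (\ref{forms}) gives $\hat t_r\ge t_r-o_P(J^{-2})$. It also gives $\hat t_r\le t_r$, because every $r$-dimensional space of polynomials has a nonzero member vanishing at $t_1,\ldots,t_{r-1}$. So whp $A_r$ contains the $r$th largest value and no other. Finally, $nF(A_r)\le nG([t_r-J^{-2},t_r+J^{-2}])$ whp, and this tends to zero in probability by (\ref{tail}).
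\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}

Map $[-\cos\pi a,-\cos\pi b]$ affinely onto $[-1,1]$, and write the image of $t_i$ as $\cos Y_i$ with $Y_i\in[0,\pi]$. Since $\sum d_i$ is known, the release is equivalent to $S$ with $\Phi(y)=(\cos jy)_{j\le J}$. The density of $Y_i$ satisfies $g(y)\asymp\sin^py$, where $p=2\beta+1$ in the first case and $p=\beta$ in the other two. When $p>0$, we have $J^*=n^{1/(p+1)}$.

\emph{Safety.} Let $y_c=\pi c/(2J)$ for $1\le c<2J$. With the de la Vall\'ee Poussin kernel $V=2\cK_{2J}-\cK_J$, put
\[
\ell_c(y)=\{V(y-y_c)-V(y+y_c)\}/(4J).
\]
Convolution with $V$ reproduces frequencies up to $J$, and the rule with $4J$ equally spaced nodes is exact for degree less than $4J$. Hence $\sin jy=\sum_c\ell_c(y)\sin jy_c$ for $j\le J$. Positivity of the Fej\'er kernel gives $\sum_c|\ell_c|\le3$. Bernstein's inequality for the trigonometric polynomials $\sum_c\pm\ell_c$ then gives $\sum_c|\ell_c'|\le6J$. Thus (A1) holds with $h=1/(12J)$ and $\eps_c=(J/J^*)^{1/4}$.

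Partition $[0,\pi]$ into cells $D$ according to the nearest $y_c$. Each cell has length at most $\pi/J$, so (A3) holds. We may take $\mu_c=c_0nJ^{-p-1}\min(c,2J-c)^p$, and then
\[
\eps_c^2\mu_c=\begin{cases}
c_0(J^*/J)^{p+1/2}\min(c,2J-c)^p,&p>0,\\
c_0(J^*/J)^{1/2}\log n,&p=0.
\end{cases}
\]
In both cases (A2) holds when $J/J^*\to0$, and Lemma \ref{safe} applies.

\emph{Singling out when $p>0$.} We may assume $J\le n$. At a small distance $e$ below its upper endpoint, the law $G$ of $t_i$ has density of order $e^{(p-1)/2}$ and tail of order $e^{(p+1)/2}$. So $n\bar G(z)\asymp1$ means $e\asymp(J^*)^{-2}$. Treating $sJ^{-2}\le e/2$ and $sJ^{-2}>e/2$ separately gives
\[
nG([z-sJ^{-2},z+sJ^{-2}])\le C(\xi+\xi^{(p+1)/2}),\qquad\xi=s(J^*/J)^2.
\]
If $J/J^*\to\infty$, then (\ref{tail}) holds for any integer $B\ge(p+1)/2$.

\emph{Failure of safety when $p=0$.} Write $J=\omega n/L$ with $\omega\to\infty$. By discarding coefficients, assume $\omega=o(L)$. Take $\lfloor\sqrt n\rfloor$ equally spaced points $z$ in $[1/4,3/4]$, and let $e=c_0L/n$. For small $c_0$, each interval $[z-e,z+e]$ contains no sampled value with probability at least $n^{-1/4}$. These events are pairwise negatively correlated, so one of them occurs whp. By Chernoff's bound, whp no interval of length $e$ contains more than $CL$ values.

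The cosine polynomial $k_z(x)=J^{-1}\{\cK_J(\pi(x-z))+\cK_J(\pi(x+z))\}$ is nonnegative. It is at least $4/\pi^2$ for $|x-z|\le1/J$, and at most $C(J|x-z|)^{-2}$ on $[0,1]$. Therefore, whp,
\[
\min_z\sum_id_ik_z(x_i)\le CL\sum_{l\ge1}(Jel)^{-2}\le CL/\omega^2=o(n/J).
\]
The intruder computes a minimizer $\hat z$. The window $|x-\hat z|\le1/J$ contains $o(n/J)$ sampled values, but order $n/J$ disjoint intervals of $F$-mass $1/n$. One of these intervals, chosen at random, is empty whp. Its count is not asymptotically $\mathrm{Poisson}(1)$. \qed

\subsection*{Proof of Theorem \ref{thm2}}

We may assume $J\le n$, and we verify (\ref{tail}) with $B=k+1$. Let $b\in(0,1)$ be the right endpoint of the support, and let $\bar F(z)=F((z,1])$. The points $z$ with $H^{-1}\le n\bar F(z)\le H$ tend uniformly to $b$. For such $z$ and all $x\in[0,1]$, we have $|\cos\pi x-\cos\pi z|\ge c_0|x-z|$. It is thus enough to verify (\ref{tail}) for $F$.

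Let $\omega(e)$ be the largest $L_2$ norm of $f^{(k)}$ on a subinterval of $[0,1]$ of length at most $e$. This function is bounded and tends to zero with $e$. Since $n\le CJ^{2k+1}$, Taylor's formula and the Cauchy--Schwarz inequality give
\[
n\bar F(z+sJ^{-2})=\sum_{j=0}^ka_js^j+R(s),\qquad|R(s)|\le C|s|^{k+1/2}\omega(|s|J^{-2}),
\]
whenever $z+sJ^{-2}\in[0,1]$.

Fix $s_0>1$. Because $b<1$, the expansion is valid on $0\le s\le s_0$ for large $n$. There the left side lies in $[0,H]$ and $|R|\le1$. The polynomial is thus bounded by $H+1$ on $[0,s_0]$, which implies $|a_j|\le C(H+1)s_0^{-j}$ with $C$ depending only on $k$. Consequently, for $|s|\ge1$,
\[
|s|^{-k-1}\,n|\bar F(z+sJ^{-2})-\bar F(z)|\le C(H+1)/s_0+C|s|^{-1/2}\omega(|s|J^{-2}).
\]
When $z+sJ^{-2}\notin[0,1]$, the same bound follows by using the nearer endpoint. The last term tends to zero uniformly in $|s|\ge1$. Letting $n\to\infty$ and then $s_0\to\infty$ proves (\ref{tail}). \qed

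\subsection*{Proof of Theorem \ref{thm3}}

Put $u=\pi(x-1/2)$, so that $t=-\cos\pi x=\sin u$, and let $\tau=2\alpha^2/L$. On $[-\alpha,\alpha]$, the density of $u$ is of order $\sqrt L\,e^{-2u^2/\tau}$. Note that $e^{\alpha^2/\tau}=\sqrt n$. For $z$ near $\alpha$, we have $\Pr(|u|>z)\asymp L^{-1/2}e^{-2z^2/\tau}$, and the hazard rate of $|u|$ is $O(L)$. Since $2/\alpha>1/2$, it follows that $z^*=\max_i|u_i|$ satisfies
\begin{equation}\label{max}
\alpha-L^{-1}\log L\le z^*\le\alpha\qquad\text{whp}.
\end{equation}

We use the continuous $q$-Hermite polynomials with $q=e^{-\tau}$ (Ismail, 2005, Section 13.1). Let $b_j=\sqrt{1-q^j}$, and define $P_0=1$, $P_{-1}=0$ and
\begin{equation}\label{rec}
2tP_j(t)=b_{j+1}P_{j+1}(t)+b_jP_{j-1}(t).
\end{equation}
The functions $P_j(\sin u)$ are orthonormal for the probability measure $\nu$ on $[-\pi/2,\pi/2]$ with density
\[
\frac1{2\pi}\prod_{j\ge0}(1-q^{j+1})|1+q^je^{2\mathrm iu}|^2
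=e^{\tau/8}\sqrt{\frac2{\pi\tau}}\,\cos u\sum_{l\in\mathbb Z}(-1)^le^{-2(u-\pi l)^2/\tau}.
\]
The second form follows from Jacobi's triple product and Poisson summation. On $[-\alpha,\alpha]$, this density is also of order $\sqrt L\,e^{-2u^2/\tau}$.

\begin{lemma}\label{poly}
\begin{enumerate}
\item[(a)] Let $z\in[\alpha/2,\alpha]$, and let $m$ be the largest even integer with $b_m\le\sin z$. Then $m\le\gamma L$, and $P_m(\sin u)\ge L^{-C}e^{z^2/\tau}$ for $z\le|u|\le\pi/2$.
\item[(b)] Let $J\le(\gamma-\eps)L$. There are constants $\alpha'\in(0,\alpha)$ and $\eta>0$, with $e^{\alpha'^2/\tau}\le n^{1/2-3\eta}$, such that for large $n$ all polynomials $p$ of degree at most $J$ satisfy
\[
\max_{|u|\le\alpha}|p(\sin u)|\le n^{1/2-3\eta}\max_{|u|\le\alpha'}|p(\sin u)|e^{-u^2/\tau}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_z=-2\log\cos z$. Then $b_j\le\sin z$ if and only if $\tau j\le s_z$, and $s_\alpha/\tau=\gamma L$. The function
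\[
\psi_z(s)=\operatorname{arccosh}\frac{\sin z}{\sqrt{1-e^{-s}}},\qquad0<s\le s_z,
\]
decreases to zero. The substitution $v^2=e^{-s}-\cos^2z$ gives
\[
\frac{d}{dz}\int_0^{s_z}\psi_z(s)\,ds=\int_0^{\sin z}\frac{2\cos z}{\cos^2z+v^2}\,dv=2z.
\]
Hence
\begin{equation}\label{int}
\int_0^{s_z}\psi_z(s)\,ds=z^2.
\end{equation}

For $\tau j\le s_z$, let $r_j=b_{j+1}P_{j+1}(\sin z)/P_j(\sin z)$ and $\xi_j=\sin z+(\sin^2z-b_j^2)^{1/2}$. The $\xi_j$ decrease, and $r_0=\xi_0$. We have $r_j=2\sin z-b_j^2/r_{j-1}$ and $\xi_j=2\sin z-b_j^2/\xi_j$, so
\[
r_j-\xi_j=\frac{b_j^2}{r_{j-1}\xi_j}\,e_j,\qquad\text{where }e_j=r_{j-1}-\xi_j.
\]
By induction, $e_j\ge0$. For $\tau m\le s_z$,
\begin{equation}\label{prod}
P_m(\sin z)=\prod_{j=1}^m\frac{r_{j-1}}{b_j}=\exp\Big\{\sum_{j=1}^m\psi_z(\tau j)\Big\}\prod_{j=1}^m\Big(1+\frac{e_j}{\xi_j}\Big).
\end{equation}
The zeros of $P_m$ are eigenvalues of the tridiagonal matrix given by (\ref{rec}), so they lie in $[-b_m,b_m]$. Thus $|P_m(t)|$ is even and increases in $|t|$ for $|t|\ge b_m$.

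For (a), we have $\tau(m+2)>s_z$. By monotonicity and (\ref{int}), the sum in (\ref{prod}) is at least $\tau^{-1}(z^2-2\int_0^\tau\psi_z)=z^2/\tau-O(\log L)$. This proves (a).

For (b), choose constants $\alpha'<\alpha$ and $\delta<1$ with $b_{J+1}\le\delta\sin\alpha'$. On $|u|\le\alpha'$, the claim holds once $\eta$ is small enough. For the remaining range, take $z=\alpha$. Then $e_1=\xi_0-\xi_1$ and $e_{j+1}\le\delta^2e_j+\xi_j-\xi_{j+1}$ for $j\le J$, so $\sum_{j\le J}e_j\le C$. Since $s_\alpha-\tau J\ge2\alpha^2\eps$, equations (\ref{int}) and (\ref{prod}) give
\[
|P_j(\sin u)|\le P_j(\sin\alpha)\le Cn^{1/2-c_0}\qquad(j\le J,\ \alpha'\le|u|\le\alpha).
\]
By (\ref{rec}), $\int t^2p^2\,d\nu\le b_{J+1}^2\int p^2\,d\nu$. Markov's inequality then yields
\[
(1-\delta^2)\int p^2\,d\nu\le\int_{|u|\le\alpha'}p^2\,d\nu\le C\sqrt L\max_{|u|\le\alpha'}p(\sin u)^2e^{-2u^2/\tau}.
\]
Expanding $p$ in the $P_j$ and applying the Cauchy--Schwarz inequality proves (b), with $3\eta<c_0$.
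\end{proof}

\emph{Part (i).} We apply Lemma \ref{safe} with $Y_i=t_i$, $\Phi(t)=(t,\ldots,t^J)$ and the single cell $D=[-\sin\alpha,\sin\alpha]$. Let $w(\sin u)=e^{-u^2/\tau}$, and note that $\log w$ is $O(L)$-Lipschitz on $D$.

Choose $y_1,\ldots,y_J$ in $D'=[-\sin\alpha',\sin\alpha']$ to maximize $\prod_cw(y_c)\prod_{c<c'}|y_c-y_{c'}|$. These are weighted Fekete points (Saff and Totik, 1997). Their Lagrange polynomials $\ell_c$ reproduce $\Phi'$, and maximality gives $|\ell_c|w\le w(y_c)$ on $D'$. Put
\[
h=L^{-5},\qquad\eps_c=n^{\eta-1/2}/w(y_c)\le1,\qquad\mu_c=c_0nh\,w(y_c)^2.
\]
For small $c_0$, (A2) holds, because $\eps_c^2\mu_c=c_0hn^{2\eta}$. Lemma \ref{poly}(b) gives $\|\ell\|\le Jn^{-2\eta}$ on $D$. Also $n\Pr(|u|>\alpha)=O(L^{-1/2})$, so (A3) holds.

For (A1), take a subinterval of $D'$ of length $1/L$ that contains $y_c$. On it, $\eps_{c'}|\ell_{c'}|\le n^{\eta-1/2}/w\le C\eps_c$ for every $c'$. Iterating Markov's inequality for polynomials gives $\eps_{c'}|\ell_{c'}^{(j)}(y_c)|\le C\eps_c(2J^2L)^j$. By Taylor's formula, on $I_c$,
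\[
h\|\ell'\|\le ChJ^3L\,\eps_c=O(\eps_c/L).
\]
Finally, the $I_c$ are disjoint. A common point of $I_c$ and $I_{c'}$ would give $\|\ell(y_c)-\ell(y_{c'})\|\le(\eps_c+\eps_{c'})/2$, whereas this norm equals $\eps_c+\eps_{c'}$. Part (i) follows.

\emph{Part (ii).} Let $\Delta=L^{-3/2}$, and let $\mathcal Z$ be the set of points $\alpha-j\Delta$, $j\in\mathbb Z$, in $[\alpha-2L^{-1}\log L,\alpha]$. It has at most $L$ elements. For $z\in\mathcal Z$, take $m$ from Lemma \ref{poly}(a) and an even integer $l\sim\eps L/4$. Put
\[
R_z(u)=n^{-1/2}P_m(\sin u)\,T_l(\sin u/\sin z),
\]
a polynomial in $t$ of degree at most $(\gamma+\eps/3)L$. It has three properties for large $n$:
\begin{equation}\label{R}
n\E[R_z^2;|u|\le z]\le C,\qquad R_z\ge0\ \text{ for }|u|\ge z,\qquad R_z\ge L^3\ \text{ for }|u|\ge z+\Delta.
\end{equation}
The first holds because $|T_l|\le1$ on $[-1,1]$ and the law of $u$ is comparable to $\nu$ on $[-\alpha,\alpha]$. For the others, Lemma \ref{poly}(a) gives $n^{-1/2}P_m\ge L^{-C}$ when $|u|\ge z$. There the Chebyshev factor is at least one, and it is at least $\exp(c_0L\sqrt\Delta)=\exp(c_0L^{1/4})$ when $|u|\ge z+\Delta$.

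The intruder computes
\[
W_z=\sum_id_i\big\{R_z(u_i)-\E[R_z;|u|\le z]\big\}.
\]
This equals $\sum_{|u_i|>z}d_iR_z(u_i)$ plus a centered term of bounded variance. By Chebyshev's inequality, whp the centered terms are at most $L$ in absolute value for all $z\in\mathcal Z$. Then $W_z\le L$ for $z\ge z^*$, and $W_z>L$ for $z\le z^*-\Delta$. By (\ref{max}), $\hat z=\max\{z\in\mathcal Z:W_z>L\}$ satisfies
\begin{equation}\label{loc}
z^*-3\Delta\le\hat z\le z^*\qquad\text{whp}.
\end{equation}

The intruder names $A=\{\hat z\le|u|\le\hat z+3\Delta\}$. Whp, this set contains the most extreme value and lies in $A^*=\{z^*-3\Delta\le|u|\le z^*+3\Delta\}$. We have $nF(|u|>z^*)=O_P(1)$, so the bound on the hazard rate gives $nF(A^*)=O_P(L\Delta)=o_P(1)$. Conditioning on $z^*$ shows that whp no other sampled value lies in $A^*$. This proves (ii).

\emph{Part (iii).} Now define $\hat z\in[0,\pi/2]$ by
\[
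\sin^2\hat z=\max_p\ \sum_id_it_i^2p(t_i)^2\Big/\sum_id_ip(t_i)^2,
\]
where $p$ ranges over polynomials of degree at most $J/2-1$ with nonzero denominator. This uses only the release and $\sum d_i$. Clearly $\hat z\le z^*$.

By (\ref{R}) and Markov's inequality, whp $\sum_{|u_i|\le z}d_iR_z(u_i)^2\le L^2$ for all $z\in\mathcal Z$. Take $z\in\mathcal Z\cap(z^*-2\Delta,z^*-\Delta]$ and the admissible polynomial $R_z$. The units with $|u_i|>z$ contribute at least $L^6$ to the denominator, so $\sin^2\hat z\ge(1-L^{-4})\sin^2z$. Hence (\ref{loc}) holds again, and the proof ends as in (ii). \qed

\subsection*{Proof of Corollary \ref{cor1}}

For the population (\ref{normal}), $\theta_j=\sqrt2\cos(\pi j/2)\exp\{-\alpha^2j^2/(4L)\}$. Each $\hat\theta_j$ is a weighted mean of independent variables, so
\[
\mathrm{MISE}(J)=v\sum_{j\le J}\Var\,\varphi_j(x)+\sum_{j>J}\theta_j^2,\qquad v=\E\frac{\sum d_i^2}{(\sum d_i)^2}\asymp\frac1n.
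\]
Let $J_0=\sqrt2L/\alpha$, and fix $\delta\in(0,1)$. At $\lceil J_0\rceil$, the MISE is $O(L/n)$. For $J\le(1-\delta)J_0$, the first omitted even coefficient alone contributes at least $n^{-(1-\delta)^2+o(1)}$, which is larger. For $j\ge(1+\delta)J_0$, uniformly, $\theta_j^2=o(1/n)$ and $\Var\,\varphi_j(x)=1+2^{-1/2}\theta_{2j}-\theta_j^2\to1$. So the MISE increases in that range, and every minimizer is asymptotic to $J_0$.

For $m=1,2$, the inequality $\sqrt2/\alpha>m\gamma$ is equivalent to $\sqrt2\alpha+m\log\cos\alpha>0$. This function of $\alpha$ is strictly concave, vanishes with positive slope at $0$, and tends to $-\infty$ at $\pi/2$. It therefore changes sign exactly once, at $\alpha=\pi\rho_m/2$. Numerically, the roots are $\alpha\approx1.440$ and $\alpha\approx1.090$. Theorem \ref{thm3} completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor2}}

We have $-\log\cos\alpha=\int_0^\alpha\tan s\,ds>\alpha^2/2$. Hence $\gamma>1/2$ for every $\rho$, and $\gamma\to1/2$ as $\rho\to0$. The claim follows from parts (i) and (ii) of Theorem \ref{thm3}. \qed

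\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Angeletti, F., Bertin, E. and Abry, P. (2012). Critical moment definition and estimation, for finite size observation of log-exponential-power law random variables. \emph{Signal Processing} 92. arXiv:1103.5033.
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.
\item Bassily, R., Groce, A., Katz, J. and Smith, A. (2013). Coupled-worlds privacy: exploiting adversarial uncertainty in statistical data privacy. \emph{Proc.\ FOCS}.
\item Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. \emph{Probab.\ Theory Related Fields} 132.
\item Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S. and Thakurta, A. (2011). Noiseless database privacy. \emph{Proc.\ ASIACRYPT}.
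\item Cohen, A. and Nissim, K. (2020). Towards formalizing the GDPR's notion of singling out. \emph{Proc.\ Natl.\ Acad.\ Sci.} 117. arXiv:1904.06009.
\item Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. \emph{Proc.\ PODS}.
\item Duan, Y. (2009). Privacy without noise. \emph{Proc.\ CIKM}.
\item Efromovich, S. (1999). \emph{Nonparametric Curve Estimation}. Springer.
\item Garza-Vargas, J. and Kulkarni, A. (2020). The Lanczos algorithm under few iterations: concentration and location of the output. arXiv:1904.06012.
\item Ismail, M. E. H. (2005). \emph{Classical and Quantum Orthogonal Polynomials in One Variable}. Cambridge University Press.
\item Kaniel, S. (1966). Estimates for some computational techniques in linear algebra. \emph{Math.\ Comp.} 20.
\item Kuijlaars, A. B. J. (2000). Which eigenvalues are found by the Lanczos method? \emph{SIAM J.\ Matrix Anal.\ Appl.} 22.
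\item Saad, Y. (1980). On the rates of convergence of the Lanczos and the block-Lanczos methods. \emph{SIAM J.\ Numer.\ Anal.} 17.
\item Saff, E. B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.
\item Wahba, G. (1981). Data-based optimal smoothing of orthogonal series density estimates. \emph{Ann.\ Statist.} 9.
\item Wasserman, L. and Zhou, S. (2010). A statistical framework for differential privacy. \emph{J.\ Amer.\ Statist.\ Assoc.} 105.
\item Ye, S., Liang, Y. and Ahmad, I. A. (2017). Orthogonal series density estimation for complex surveys. arXiv:1709.06588.
\item Zhang, C., Campbell, A., Scaglione, A. and Peisert, S. (2026). Reconstruction limits for repeated differentially private aggregates: a Cram\'er--Rao perspective on query geometry. arXiv:2606.19275.
\end{list}

\end{document}
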